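\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\exn}{\mathbb{E}\,}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}

\newtheorem{theorem}{Theorem}

\begin{document}

\title{A short proof that every distribution on $\N$ is a limiting cluster size
distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Borovkov and Novak proved that every distribution $G$ on $\N=\{1,2,\dots\}$ is the
compounding law in the compound Poisson limit of the exceedance processes of some
stationary sequence. We give a short direct proof of this theorem. The sequence is built
from a marked Poisson process, so that it is stationary by construction and the limit can
be read off from a change of scale. The same argument covers finite and infinite mean
cluster sizes.
\end{abstract}

\bigskip

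Given a real-valued stationary sequence $\{X_k\}_{k\ge 0}$ and increasing levels $u_n$,
the times at which the sequence exceeds $u_n$, divided by $n$, form the point process
\begin{equation}
N_n(A):=\#\{k\ge 0:\ k/n\in A,\ X_k>u_n\},\qquad A\in\mathcal{B}(\R_+).
\label{PP}
\end{equation}
Hsing, H\"usler and Leadbetter~\cite{HHL} showed that, under a mixing condition, only
compound Poisson processes can occur as limits of~\eqref{PP}. These are the processes
\begin{equation}
N=\sum_{i\ge 1}\zeta_i\,\delta_{T_i},
\label{CP}
\end{equation}
where $T_1<T_2<\cdots$ are the points of a homogeneous Poisson process on $\R_+$, and the
cluster sizes $\zeta_i$ are i.i.d.\ and independent of these points. The distribution $G$
of $\zeta_1$ on $\N$ is called the compounding law. Convergence is meant in distribution
in the vague topology: equivalently, $\int f\,dN_n$ converges in distribution to
$\int f\,dN$ for each continuous function $f$ on $\R_+=[0,\infty)$ with compact support.

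Borovkov and Novak~\cite{BN} proved that every $G$ does occur. Their sequence is
regenerative and stays at an exponentially distributed height $Y$ throughout each cycle.
If $G$ has a finite mean $\mu$, the cycle length is $\zeta\sim G$. If $\mu=\infty$, it is
$\zeta\wedge\lceil Y\rceil$. (Cycle lengths depending on the height appeared earlier in
Smith's example~\cite{Sm}; see~\cite{AFF} for later work on such models.) Most of their
proof goes into choosing the first cycle and verifying stationarity by renewal theory.
Convergence is then deduced from Rootz\'en's limit theorem for regenerative
sequences~\cite{Ro}.

The aim of this note is to give a proof that needs neither of these steps. We keep
from~\cite{BN} the idea of truncating a length by an exponential height, but replace
consecutive cycles by intervals that start at Poisson times and may overlap. Maxima of
this kind are familiar as random set models, extremal shot noise or mixed moving maxima,
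see \cite{Sc}, \cite{Do} and Section~4.3 in~\cite{KS}, and the change of scale used below
is the one underlying Poisson representations of max-stable processes~\cite{dH}. The point
of combining these devices is that the limit~\eqref{CP} is present in the construction
from the start.

We use only the following basic properties of Poisson processes (Chapters~2 and~5
in~\cite{Ki}). Attaching independent i.i.d.\ marks to the points, restricting the process
to a measurable set, or applying a bimeasurable bijection gives again a Poisson process.
Its intensity measure is, respectively, the product of the original one with the law of
the marks, its restriction, or its image.

\begin{theorem}[Borovkov and Novak]
Let $G$ be any probability distribution on $\N$. There is a real-valued stationary
sequence $\{X_k\}_{k\ge 0}$ whose exceedance processes~\eqref{PP}, at the levels
$u_n=\ln n$, converge to the compound Poisson process with rate one and compounding
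law~$G$.
\end{theorem}

{\em Proof.} Let $\cdots<T_0\le 0<T_1<\cdots$ be a Poisson process of rate one on $\R$.
Attach to the points independent copies $(Y_i,\zeta_i)$ of a pair $(Y,\zeta)$, where $Y$
is exponential with mean one and $\zeta\sim G$ is independent of $Y$. The triples
$(T_i,Y_i,\zeta_i)$ form a Poisson process $\Pi$ with intensity
$dt\,e^{-y}dy\,G(dz)$, $y>0$. Regard each triple as an interval
$[T_i,\,T_i+\zeta_i\wedge Y_i)$ of height $Y_i$, and let $X_k$ be the greatest height
above~$k$:
\begin{equation}
X_k:=\max\{Y_i:\ T_i\le k<T_i+\zeta_i\wedge Y_i\},\qquad \max\emptyset:=0.
\label{X}
\end{equation}
The mean number of intervals containing $k$ is $\exn(\zeta\wedge Y)\le 1$, so $X_k$ is
a.s.\ finite. The sequence is stationary because the law of $\Pi$ is invariant under time
shifts.

We have $X_k>u_n$ exactly when $k$ lies in an interval of height greater than $u_n$. Since
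$e^{u_n}=n$, the triples $(nT_i,\,Y_i+u_n,\,\zeta_i)$, $i\in\Z$, form a Poisson process
with intensity
\[
\frac{dt}{n}\,e^{-(y-u_n)}dy\,G(dz)=dt\,e^{-y}dy\,G(dz),\qquad y>u_n,
\]
which therefore has the same law as the part of $\Pi$ with heights greater than $u_n$.
Hence $N_n$ has the same law as the process $N_n^*$ that puts a unit mass at $k/n$ for
each integer $k\ge 0$ in the union of the intervals
\[
I_{n,i}:=\bigl[nT_i,\ nT_i+\zeta_i\wedge(Y_i+u_n)\bigr),\qquad i\in\Z .
\]

Define $N_n^+$ in the same way, using only the intervals with $i\ge 1$. If an interval
with $i\le 0$ contains some $k\ge 0$, then it also contains $0$. As $X_0$ is finite, this
gives
\[
\pr(N_n^*\ne N_n^+)\le\pr\bigl(N_n^*(\{0\})=1\bigr)=\pr(X_0>u_n)\to 0 .
\]
So it suffices to show that $N_n^+$ converges a.s.\ to the process $N$ in~\eqref{CP}.

Fix a realization of $\Pi$ and a continuous function $f$ on $\R_+$ vanishing outside
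$[0,b]$. Let $T_1,\dots,T_r$ be the Poisson times in $(0,b]$. The intervals with $i>r$ lie
to the right of $nb$ and do not contribute to $\int f\,dN_n^+$. For all large $n$,
\[
\zeta_i\le u_n\quad\mbox{and}\quad\zeta_i\le n(T_{i+1}-T_i),\qquad 1\le i\le r .
\]
For these $i$, the first inequality gives $I_{n,i}=[nT_i,\,nT_i+\zeta_i)$, and the second
shows that these intervals are disjoint. Thus, for large $n$,
\[
\int f\,dN_n^+=\sum_{i=1}^{r}\sum_{j=0}^{\zeta_i-1}
 f\Bigl(\frac{\lceil nT_i\rceil+j}{n}\Bigr),
\]
and the right-hand side tends to $\sum_{i=1}^{r}\zeta_i f(T_i)=\int f\,dN$, as required.
\hfill$\square$

\medskip\noindent{\bf Remark~1} The marginal law of the sequence~\eqref{X} is explicit.
For $u\ge 0$, the number of intervals of height greater than $u$ that contain $0$ is
Poisson with mean $\exn(\zeta\wedge Y;\,Y>u)$. By the lack of memory of $Y$,
\begin{equation}
\pr(X_0\le u)=\exp\{-e^{-u}m(u)\},\qquad m(u):=\exn\bigl(\zeta\wedge(Y+u)\bigr).
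\label{F}
\end{equation}

The sequence is also strongly mixing, with an exponential bound that does not depend
on~$G$. Indeed, let $A\in\sigma(X_k:k\le l)$ and $B\in\sigma(X_k:k\ge l+s)$, where
$s\ge 1$. Let $B'$ be the event obtained from $B$ by using only the intervals with $T_i>l$
in~\eqref{X}. Then $B'$ is independent of $A$, and it can differ from $B$ only when some
interval contains both $l$ and $l+s$. The mean number of such intervals is
$\exn(\zeta\wedge Y-s)^+\le e^{-s}$, whence
\[
|\pr(A\cap B)-\pr(A)\pr(B)|
 =\bigl|\exn\bigl[({\bf 1}_A-\pr(A))({\bf 1}_B-{\bf 1}_{B'})\bigr]\bigr|\le e^{-s}.
\]

\medskip\noindent{\bf Remark~2} Put $M_n:=\max_{1\le k\le n}X_k$. A stationary sequence
has {\em extremal index\/} $\theta$ (see Section~2 in~\cite{LR}) if, for every
$\lambda\in(0,\infty)$, there are levels $v_n$ such that
\[
n\pr(X_0>v_n)\to\lambda\quad\mbox{and}\quad\pr(M_n\le v_n)\to e^{-\theta\lambda}.
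\]
It was noted in~\cite{BN} that the sequences constructed there have $\theta=1/\mu$, where
$\mu=\exn\zeta$ and $1/\infty=0$. The same is true of~\eqref{X}. An interval of height
greater than $u\ge 1$ has length $L\ge 1$, so it meets $\{1,\dots,n\}$ exactly when its
left endpoint lies in $(1-L,\,n]$. Therefore
\[
\pr(M_n\le u)=\exp\{-e^{-u}(n-1+m(u))\}=\pr(X_0\le u)^{1+(n-1)/m(u)},\qquad u\ge 1 .
\]
By~\eqref{F}, the tail of $X_0$ is positive and continuous on $(0,\infty)$. Hence levels
with $n\pr(X_0>v_n)\to\lambda$ exist and tend to infinity. For them
$\pr(X_0\le v_n)^n\to e^{-\lambda}$, while $m(v_n)\to\mu$ because $m(u)\uparrow\mu$ as
$u\uparrow\infty$. It follows that $\pr(M_n\le v_n)\to e^{-\lambda/\mu}$.

\end{document}
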